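# Proximal Causal Inference for Hidden Outcomes with Pairwise Dependent Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy methods recover a hidden outcome by assuming that its measurements are independent given its value. We allow unrestricted pairwise dependence instead. Within each outcome category, the log density of the continuous proxies is a sum of unknown smooth functions of two proxies at a time, with no sparsity, weak-dependence or parametric condition. We prove that the full-data law is identified whenever every set of $s\ge2$ categories is discriminated by at least $8s-7$ proxies, and that this condition is sharp for every number of categories. Thus nine proxies identify a binary hidden outcome, whereas with eight, causal effects near $+1$ and $-1$ can be observationally equivalent. We then derive the efficient influence function and an estimator that attains the efficiency bound. For binary outcomes, the same nine proxies suffice for efficient $\sqrt n$-consistent estimation.

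## 1. Introduction

Many outcomes are recorded only through imperfect measurements, such as biomarkers, test scores or machine-generated ratings. Guo et al. (2026a) show that three such proxies identify the effect of a treatment on a hidden outcome, and they construct influence function-based estimators. Their proxies may be biased and may be affected directly by the treatment. They must, however, be independent given the outcome, treatment and covariates.

This independence is often doubtful. Biomarkers share biological pathways, and automated raters share training data. Ignoring the dependence biases latent class estimates (Vacek, 1985), and different parametric models for it can fit similarly while giving different answers (Albert and Dodd, 2004). Guo et al. (2026a) ask how best to use more than three proxies. We ask how many additional proxies are needed to drop independence.

We answer this question for continuous proxies and outcomes with finite support. Every pair of proxies may interact, with arbitrary strength and functional form, and differently at each value of the outcome, treatment and covariates. Under conditional independence, it suffices that each set of $s$ categories is discriminated by more than $2(s-1)$ proxies (Lovitz and Petrov, 2023). We show that the sharp requirement under pairwise dependence is more than $8(s-1)$. The result holds at every law satisfying the condition, with no exceptional set.

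We also obtain the efficient way to combine the proxies in this model, and give smoothness conditions under which the required nuisance rates are attained. For outcomes with three or more categories, the estimation results use a nonsingularity condition. We show that it holds on an open dense set of conditional laws, and that it is automatic for binary outcomes.

## 2. Background

### 2.1 Pairwise Markov Random Fields

A function on a product set has *order at most $t$* if it is a sum of functions of at most $t$ coordinates each. Equivalently, its mixed differences in any $t+1$ distinct coordinates vanish. We call it *additive* when $t=1$ and *pairwise* when $t=2$. These terms apply componentwise to vector-valued functions.

A positive density has independent coordinates exactly when its logarithm is additive. It is a *pairwise Markov random field* when its logarithm is pairwise. This class contains every nonsingular Gaussian law and is closed under smooth invertible transformations of each coordinate. We allow the complete interaction graph, so the proxies need not satisfy any conditional independence.

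### 2.2 Confounding Adjustment Formula

Let $A$ be a binary treatment, $C$ the observed confounders, $Y$ the hidden outcome, and $X=(X_1,\dots,X_K)$ its proxies. The observed data are $O=(A,C,X)$. We make the usual causal assumptions for each treatment level $a$.

**Assumption 1** (Positivity). $p(A=a\mid C)>0$.

**Assumption 2** (Consistency). $Y=Y(a)$ when $A=a$.

**Assumption 3** (Conditional Ignorability). $Y(a)\perp\!\!\!\perp A\mid C$.

They give $\psi_a:=\mathbb E[Y(a)]=\mathbb E\{\mathbb E[Y\mid A=a,C]\}$. The average treatment effect $\psi_1-\psi_0$ is therefore determined by the full-data law $p(A,Y,C,X)$.

### 2.3 Related Work

Identification from independent proxies goes back to Kruskal (1977), with nonparametric versions by Hall and Zhou (2003) and Allman, Matias and Rhodes (2009). Lovitz and Petrov (2023) generalize Kruskal's theorem by bounding the number of factors involved in an irreducible linear relation among product tensors. We follow their reduction of uniqueness to such a bound. The bound for pairwise fields requires a different, geometric proof.

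Influence functions for hidden variables with independent proxies were developed by Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026a, 2026b). Egami and Shin (2026) study the gains from more than three proxies. Our weight equation is the pairwise counterpart of the one in Guo et al. (2026a).

Work on dependent proxies usually restricts the graph or the functional form. Examples include sparse graphs (Anandkumar et al., 2012), graphical criteria for local identification (Stanghellini and Vantaggi, 2013), independent blocks (Bowers and Culpepper, 2022) and marginal independence (Kanamori, Hirose and Yamamoto, 2026). Parametric treatments cover Gaussian components (Yakowitz and Spragins, 1968), Ising components (Miao, Chen and Dobra, 2023; Balasubramanian, Podkopaev and Kasiviswanathan, 2026) and exponential families with shared interactions (Sood and Shah, 2026). To our knowledge, no sharp proxy count is available when the graph is complete and the interactions are nonparametric and category-specific.

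## 3. Full-data Law Identification

The assumptions below are imposed for each $(a,c)$, which we suppress. Write
$$
p_y(x)=p(Y=y,X=x\mid a,c),\qquad f_y=\log p_y,\qquad p=\sum_y p_y .
$$
Only $p$ is observed.

**Assumption 4** (Support). $Y$ has known support $\mathcal Y\subset\mathbb R$ of finite size $R\ge2$. The support $\mathcal X$ of $X$ is a product of intervals, on which each $p_y$ is positive and $C^4$.

**Assumption 5** (Pairwise Dependence). Each $f_y$ is pairwise:
$$
f_y(x)=\sum_{j<k}f_{y,jk}(x_j,x_k).
$$

For $S\subseteq\mathcal Y$, proxy $k$ *discriminates within $S$ at $x$* if the numbers $\partial_kf_y(x)$, $y\in S$, are not all equal. That is, a small change in $x_k$ alters the relative posterior probabilities of the categories in $S$ to first order.

**Assumption 6** (Relevance).

(i) For all $x$ in a dense subset of $\mathcal X$, and every $S\subseteq\mathcal Y$ with $|S|\ge2$, at least $8|S|-7$ proxies discriminate within $S$ at $x$.

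(ii) The set of $x$ at which the gradients $\nabla f_y(x)$, $y\in\mathcal Y$, are distinct is connected.

Part (ii) prevents the categories from being exchanged on only part of $\mathcal X$. It is automatic if the count in (i) holds at every $x$. In particular, Assumption 6 holds if $K\ge8R-7$ and each likelihood ratio has nowhere vanishing partial derivatives. No individual proxy needs to be complete for $Y$.

We fix the labels by an ordering condition, as in Guo et al. (2026a).

**Assumption 7** (Labels). For a known functional $M$, the value $M[p(X\mid y,a,c)]$ is strictly increasing in $y$.

**Theorem 3.1** (Identification). *Under Assumptions 4–7, the full-data law $p(A,Y,C,X)$ is identified. It is the only law satisfying Assumptions 4, 5 and 7 that generates the observed-data law.*

A proof is given in Appendix B. Together with Assumptions 1–3, this identifies the distribution of $Y(a)$.

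**Example.** Let $Y$ be binary and $X\mid Y=y\sim N(m_y,\Gamma)$, with an arbitrary nonsingular covariance $\Gamma$. Assumption 6 says that $\Gamma^{-1}(m_1-m_0)$ has at least nine nonzero entries. In that case no other mixture of two smooth positive pairwise fields, Gaussian or otherwise, has the same density.

The count cannot be reduced by even one proxy.

**Theorem 3.2** (Sharpness). *For every $R\ge2$ there are two full-data laws, with $K=8R-8$ proxies on $[0,1]^K$ and a randomized treatment, such that:*

(i) *their observed-data laws coincide, and their average treatment effects have opposite signs;*

(ii) *both satisfy Assumptions 1–5, 6(ii) and 7, with the same $M$;*

(iii) *both satisfy the count in Assumption 6(i) at every $x$ for every $S\ne\mathcal Y$, and all $8R-8$ proxies discriminate within $\mathcal Y$.*

*If $\mathcal Y=\{0,1\}$, the effects can be arbitrarily close to $+1$ and $-1$, with likelihood ratios strictly monotone in all eight proxies.*

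The construction is given in Appendix C.

Theorem 3.1 rests on the following bound for linear relations among pairwise fields. Its second part is used for estimation.

**Theorem 3.3** (Linear Relations). *Let $f_1,\dots,f_m$, $m\ge2$, be pairwise $C^4$ functions on an open box. Suppose that*
$$
\sum_{i=1}^m u_ie^{f_i}=0
$$
*and that no nonempty proper subsum vanishes at any point. At a given point, let $\kappa$ be the number of indices $k$ for which $\partial_kf_1,\dots,\partial_kf_m$ are not all equal.*

(i) *If the $u_i$ are constants, then $\kappa\le4(m-2)$.*

(ii) *If the $u_i$ are additive $C^4$ functions, then $\kappa\le7m-8$.*

We prove Theorem 3.3 in Appendix A. For constant coefficients, the relation confines $(f_i-f_m)_i$ to a set containing no nonconstant polynomial curve. We show that a pairwise map into this set with too many active coordinates would have a line or a parabola in its image.

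## 4. Estimation of Causal Effects

### 4.1 Estimation Framework

Fix $a$, and let $\pi(c)=p(A=a\mid c)$ and $\mu(c)=\mathbb E[Y\mid a,c]$. We observe $n$ independent copies of $O$. Throughout this section, Assumptions 1–7 hold together with the following regularity conditions.

**Assumption 8** (Regularity). $\mathcal X=[0,1]^K$ and $C\in[0,1]^q$. Each $f_y$ and its $x$-derivatives up to order four are continuous in $(x,c)$. The count in Assumption 6(i) holds at every $x$. The propensity $\pi$ is bounded away from zero, and $M$ is continuous in the supremum norm.

Following Guo et al. (2026a), we replace $Y$ in the usual influence function by a weight $\Omega(X,C)$:
$$
\phi_{\rm obs}(O)=\frac{\mathbb I(A=a)}{\pi(C)}\{\Omega(X,C)-\mu(C)\}+\mu(C)-\psi_a. \tag{1}
$$
The estimator $\hat\psi_a$ solves $\mathbb P_n\hat\phi_{\rm obs}=0$, with nuisance functions cross-fitted over a fixed number of folds. Because the interactions are unknown, we require
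$$
\mathbb E[\Omega\mid Y,A=a,C,X_j,X_k]=Y\qquad\text{for all }j<k. \tag{2}
$$

### 4.2 Influence Function Construction

Let $\mathcal H$ be the Hilbert space of tuples $u=(u_y)_{y\in\mathcal Y}$ of pairwise functions in $L^2([0,1]^K)$. For each $c$, define
$$
L_fu=\sum_yu_yp_y .
$$
This is the first-order change in the observed density when $f$ moves in direction $u$.

**Assumption 9** (Nonsingularity). For each $c$, no nonzero $C^4$ tuple $u\in\mathcal H$ satisfies $L_fu=0$.

**Proposition 1.** *Under Assumptions 4–9, there is $\delta>0$ such that $\|L_fu\|_2\ge\delta\|u\|_2$ for all $u\in\mathcal H$ and all $c$.*

**Proposition 2.** *Suppose Assumptions 4–8 hold.*

(i) *If $Y$ is binary, then Assumption 9 holds.*

(ii) *For every $R$ and fixed $c$, the nonsingular conditional laws are open and dense, in the $C^4$ norm, among those satisfying Assumptions 4–8.*

Propositions 1 and 2 are proved in Appendices D and E. By Proposition 1, the convex quadratic problem
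$$
u^*=\mathop{\rm argmin}_{u\in\mathcal H}\left\{\int\frac{(L_fu)^2}{p}\,dx-2\sum_yy\int u_yp_y\,dx\right\} \tag{3}
$$
has a unique solution for each $c$. Set $\Omega_f=L_fu^*/p$. We estimate this weight by $\Omega_{\hat f}$, taken to be zero if $L_{\hat f}$ is not bounded below.

**Theorem 4.1** (Efficient Influence Function). *Under Assumptions 1–9, $\Omega_f$ satisfies Equation 2. With $\Omega=\Omega_f$, Equation 1 is the efficient influence function for $\psi_a$.*

A proof is given in Appendix F.

### 4.3 Influence Function Properties

**Theorem 4.2** (Multiple Robustness). *Evaluate Equation 1 at working values $\bar\pi,\bar\mu,\Omega_{\bar f}$, where $\bar f$ satisfies Assumptions 4–9, $\bar\mu$ is bounded and $\bar\pi$ is bounded away from zero. Suppose that for each $(y,c)$, the error $f_y-\bar f_y$ depends on at most two proxies. Then the estimating function has mean zero if either $\bar\pi=\pi$ or $\bar\mu=\mu$.*

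Below, norms of functions of $(x,c)$ refer to Lebesgue measure in $x$ and the law of $C$.

**Theorem 4.3** (Asymptotic Normality). *Let Assumptions 1–9 hold. Let $\hat f$ be a pairwise conditional log density, and let $\hat\pi$ be bounded below by a positive constant. Suppose that*

(i) *$\|\hat f-f\|_\infty$, $\|\hat\pi-\pi\|_2$ and $\|\hat\mu-\mu\|_2$ are $o_p(1)$;*

(ii) *$\|\hat\pi-\pi\|_2\,\|\hat\mu-\mu\|_2=o_p(n^{-1/2})$;*

(iii) *$\|\hat f-f\|_4^2=o_p(n^{-1/2})$.*

*Then $\hat\psi_a-\psi_a=\mathbb P_n\phi_{\rm obs}+o_p(n^{-1/2})$, and*
$$
\sqrt n(\hat\psi_a-\psi_a)\overset{d}{\longrightarrow}N\big(0,\mathbb E[\phi_{\rm obs}^2]\big).
$$

Both theorems are proved in Appendix F. Taking differences gives the corresponding results for the average treatment effect.

The rates in Theorem 4.3 can be attained from observed data alone. Let $\mathcal F$ consist of the pairwise conditional log densities whose components $f_{y,jk}(x_j,x_k,c)$ lie in a fixed Hölder ball of order $s$, and which satisfy Assumption 7 with weak inequalities.

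**Proposition 3.** *Let Assumptions 1–9 hold, and let $C$ have a density bounded above and away from zero. Suppose that $f\in\mathcal F$, with $s>4$ and $s\ge q+2$. Let $\hat f$ maximize the observed-data likelihood over $\mathcal F$ in arm $a$, and put $\hat\mu=\sum_yy\int e^{\hat f_y}dx$. If $\|\hat\pi-\pi\|_2=o_p(n^{-1/6})$, then conditions (i)–(iii) of Theorem 4.3 hold.*

A proof is given in Appendix G. The required smoothness does not depend on the number of proxies.

## 5. Conclusion

Conditional independence of continuous proxies can be replaced by arbitrary pairwise dependence, at the cost of multiplying the critical number of discriminating proxies by four. For a binary hidden outcome, nine proxies permit identification and efficient estimation, while eight may leave the sign of the effect undetermined.

Several questions remain. First, we have not shown that Assumption 9 is automatic when $R\ge3$. Second, Theorem 3.2 shows that the condition on subsets of categories is sharp. When $R\ge3$ and every proxy discriminates every pair of categories, fewer than $8R-7$ proxies might suffice. Third, our argument uses smoothness and does not give sharp counts for categorical proxies or higher-order interactions. Finally, the likelihood in Proposition 3 is not concave, and we have not studied its computation or finite-sample behavior.

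## References

Albert, P. S. and Dodd, L. E. (2004). A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. *Biometrics* 60.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Anandkumar, A., Hsu, D., Huang, F. and Kakade, S. M. (2012). Learning mixtures of tree graphical models. *Adv. Neural Inf. Process. Syst.* 25.

Balasubramanian, K., Podkopaev, A. and Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.

Bowers, J. and Culpepper, S. (2022). Dependent latent class models. arXiv:2205.08677.

Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.

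Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026a). Proximal causal inference for hidden outcomes. arXiv:2605.09849.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026b). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31.

Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81.

Horn, A. (1955). A characterization of unions of linearly independent sets. *J. London Math. Soc.* 30.

Kanamori, T., Hirose, Y. and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 18.

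Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11.

Miao, Z., Chen, Y.-C. and Dobra, A. (2023). Bayesian finite mixtures of Ising models. arXiv:2305.00588.

Sood, M. and Shah, D. (2026). Learning mixtures of exponential family. arXiv:2611.15698.

Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* 19.

Vacek, P. M. (1985). The effect of conditional dependence on the evaluation of diagnostic tests. *Biometrics* 41.

van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference for a hidden treatment. Preprint.

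## Appendix A. Proof of Theorem 3.3

*Shrinking* means passing to a nonempty open sub-box. By shrinking, any finite collection of continuous matrix functions can be given constant ranks.

A *polynomial arc* is a polynomial curve restricted to an open interval. We use one elementary fact about polynomials $P_i,Q_i$. If $\sum_iP_i(\tau)e^{Q_i(\tau)}=0$ on an interval, then each group of terms whose exponents differ by constants sums to zero. Indeed, the identity extends to $\mathbb R$, and the fastest-growing nonzero group could not cancel as $\tau\to\infty$.

### A.1 Geometry of Pairwise Maps

Let $F:U\to\mathbb R^N$ be a pairwise $C^4$ map on an open box $U\subset\mathbb R^K$, with every $\partial_kF$ nowhere zero. For a set $B$ of coordinates, let $\partial_BF$ be the matrix with columns $\partial_kF$, $k\in B$.

Shrink $U$ so that each $\partial_BF$ has constant rank $r(B)$. Let $d$ be the rank of the full Jacobian. After shrinking again, $\Sigma=F(U)$ is a $d$-dimensional graph, parametrized as $G(v)$ by $d$ of its coordinates. Tangent spaces are regarded as linear subspaces of $\mathbb R^N$.

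The first lemma uses the classical linearity of the fibres of the Gauss map (Hartman and Nirenberg, 1959). We include the argument.

**Lemma A.1.** *Let $f$ be a group of components of $F$ that is constant on every line segment in $\Sigma$. After shrinking, $f$ is a $C^3$ function of the tangent space of $\Sigma$.*

*Proof.* The tangent space determines, and is determined by, $\gamma=DG$. Shrink so that the constant rank theorem applies to $\gamma$, with connected level sets.

The map $b(v)=G(v)-\gamma(v)v$ satisfies $db=-(d\gamma)v$. Hence $b=b_0\circ\gamma$, and $db_0[\dot\gamma]=-\dot\gamma v$ for every tangent vector $\dot\gamma$ to the image of $\gamma$. If $\gamma(v)=\gamma(v')$, it follows that $\dot\gamma(v-v')=0$ for all such $\dot\gamma$. By symmetry of $D^2G$, this means $v-v'\in\ker d\gamma(v)$.

A level set has the dimension of this kernel, so it is open in an affine subspace. On it, $G(v)=b+\gamma v$ is affine. Thus $f$ is constant on the level sets of $\gamma$, and the constant rank theorem gives the claim. ∎

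For the rest of this subsection, assume:

**(H)** $F=(f,u)$, where $u$ is additive or absent, and $f$ is a $C^3$ function of the tangent space of $\Sigma$.

Choose a set $I$ with $|I|=r(I)=d$, which we call a *base*. Let $E$ be its complement, and write $x=(\alpha,z)$ with $\alpha=x_I$ and $z=x_E$. The columns of $\Lambda=\partial_IF$ form a basis of the tangent space. For two values $\alpha,\beta$ of $x_I$, put
$$
\Phi(z)=\big(F(\alpha,z),F(\beta,z)\big),\qquad \lambda(z)=F(\beta,z)-F(\alpha,z).
$$
Since $F$ is pairwise, both $\Lambda(\alpha,\cdot)$ and $\lambda$ are additive in $z$.

Restrict $(\alpha,\beta,z)$ to a box on which each $\partial_B\Phi$, $B\subseteq E$, has constant rank $\tilde r(B)$. Define
$$
W_B=\{w:(0,w)\in\operatorname{col}\partial_B\Phi\}=\partial_BF(\beta,z)\big[\ker\partial_BF(\alpha,z)\big].
$$
This space has dimension $\tilde r(B)-r(B)$. Its vectors have zero $u$-component, because $u$ is additive.

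**Lemma A.2.** *Fix $(\alpha,\beta,z^0)$ and disjoint $B_1,B_2\subseteq E$. Let $N_j$ be a small connected piece of the level set of $F(\alpha,\cdot)$ through $z^0$, varying only the coordinates in $B_j$. Then on $N_1\times N_2$,*
$$
F(\beta,s_1,s_2)=g_1(s_1)+g_2(s_2),
$$
*where the $u$-components of $g_1,g_2$ are constant. The image of $dg_j(s_j)$ equals $W_{B_j}$ evaluated at $(s_1,s_2)$.*

*Proof.* Write $z^0=(s_1^0,s_2^0)$, suppressing the fixed coordinates. At $x_I=\alpha$, additivity gives
$$
\Lambda(s_1,s_2)=\Lambda(s_1,s_2^0)+\Lambda(s_1^0,s_2)-\Lambda(s_1^0,s_2^0).
$$
The three points on the right have the same image under $F$, so the three matrices have the same column space. The matrix on the left has rank $d$, so it has that column space too. By (H), $f(\alpha,\cdot)$ is constant on $N_1\times N_2$. So is $u(\alpha,\cdot)$, by additivity.

Thus $F(\beta,\cdot)=F(\alpha,z^0)+\lambda$ on $N_1\times N_2$. This gives the decomposition, and the $u$-component of $\lambda$ is constant. Finally, the tangent space of $N_j$ at $s_j$ lies in $\ker\partial_{B_j}F(\alpha,s_1,s_2)$. Both have dimension $|B_j|-r(B_j)$, so they are equal. ∎

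Call a nonempty $D\subseteq E$ *redundant* if deleting any two of its elements leaves $\tilde r(D)$ unchanged.

**Lemma A.3.** *Let $D$ be redundant, and fix $\alpha$, $\beta$ and $z_{E\setminus D}$. Let $\sigma(z_D)=\sum_{k\in D}\sigma_k(z_k)$ be a $C^3$ map with $\ker\partial_D\Phi\subseteq\ker\partial_D\sigma$ everywhere.*

(i) *The span $V$ of the vectors $\sigma_k'(z_k)$ is constant.*

(ii) *If $F(\beta,\cdot)=\Psi\circ\sigma$ for a $C^3$ map $\Psi$, then for each $k\in D$, $\Sigma$ contains a polynomial arc through $F(\beta,z)$ with velocity $\partial_kF(\beta,z)$.*

*Proof.* At each point, the vectors $\sigma_k'$ are the images of the $\partial_k\Phi$ under one linear map. Any two of them can therefore be deleted without changing their span. Deleting $\sigma_k'$ shows that $V$ does not depend on $z_k$. This proves (i), and shows that the image of $\sigma$ is a connected open subset of a translate of $V$.

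For distinct $j,k,l\in D$,
$$
0=\partial_j\partial_k\partial_lF=D^3\Psi[\sigma_j',\sigma_k',\sigma_l'].
$$
The vectors with $l\notin\{j,k\}$ span $V$, so the third argument may be any vector in $V$. The same reasoning then applies to the second argument and to the first. Hence $\Psi$ is a polynomial of degree at most two on the image of $\sigma$. The required arc is $\tau\mapsto\Psi(\sigma+\tau\sigma_k')$. ∎

**Lemma A.4.** *At least one of the following holds.*

(a) *There are maps $g_1,g_2$ as in Lemma A.2, of ranks $e_1,e_2$, such that $K\le3d+e_1+e_2$.*

(b) *There is a redundant set $D$ with $|D|=2\tilde r(D)+1$ such that, at every $(\alpha,\beta,z)$, $\Sigma$ contains a neighborhood of $F(\beta,z)$ in the affine space $F(\beta,z)+W_D$. If $W_D=0$, the arcs of Lemma A.3(ii) exist.*

*Proof.* We use the Rado–Horn theorem (Horn, 1955): a finite family of vectors can be partitioned into two linearly independent subfamilies if and only if every subfamily has size at most twice its rank. Apply it to the vectors $\partial_k\Phi$, $k\in E$.

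Suppose such a partition $E=B_1\cup B_2$ exists. Then $|B_j|=\tilde r(B_j)=r(B_j)+e_j\le d+e_j$. Since $K=d+|B_1|+|B_2|$, (a) holds.

Otherwise, choose a minimal $D\subseteq E$ with $|D|>2\tilde r(D)$. No column is zero, so $\tilde r(D)\ge1$. For $k\in D$, minimality gives
$$
|D|-1\le2\tilde r(D\setminus\{k\})\le2\tilde r(D)\le|D|-1 .
$$
Thus $|D|=2\tilde r(D)+1$. Deleting two elements leaves $2\tilde r(D)-1$ vectors. By minimality their rank is at least half this number, so it equals $\tilde r(D)$. Hence $D$ is redundant.

By Rado–Horn, $D\setminus\{k\}$ splits into independent sets $B_1,B_2$, each of size $\tilde r(D)$. Each spans $\operatorname{col}\partial_D\Phi$, so $W_{B_1}=W_{B_2}=W_D$ everywhere. In Lemma A.2, the image of $dg_1(s_1)$ therefore equals that of $dg_2(s_2)$ for all $s_1,s_2$. This common space is then constant. So $g_1$ is a submersion into a translate of $W_D$, which gives the required neighborhood.

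Finally, suppose $W_D=0$. Since ranks are constant, this holds on the whole box. If $h\in\ker\partial_DF(\alpha,z)$, then $\partial_DF(\beta,z)h=0$ for all $\beta$ in an open set. Differentiating in $\beta$ gives $\partial_D\Lambda(\beta,z)h=0$. The additive map $\sigma=(\Lambda(\beta,\cdot),u(\beta,\cdot))$ thus satisfies the kernel condition of Lemma A.3. By (H), $F(\beta,\cdot)$ is a $C^3$ function of $\sigma$, so Lemma A.3(ii) applies. ∎

### A.2 Completion of the Proof

Assume $\kappa\ge1$. Divide the relation by $e^{f_m}$, so that $f_m=0$. Fix all but the $\kappa$ coordinates being counted, and shrink so that $\partial_kf\ne0$ for each of them.

Put $F=(f,u)$. Its image lies in the smooth hypersurface $\sum_iu_ie^{f_i}=0$, with $f_m=0$. Hence $d\le2m-2$ in general, and $d\le m-2$ if $u$ is constant.

On any polynomial arc in $\Sigma$, the terms whose $f_i$ is constant sum to zero. These include term $m$, and no proper subsum vanishes. Therefore
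$$
f\text{ is constant on every polynomial arc in }\Sigma. \tag{4}
$$
By Lemma A.1, (H) holds after shrinking.

Alternative (b) of Lemma A.4 is impossible. A nonzero vector in $W_D$ has zero $u$-component, so it would give a segment violating (4). If $W_D=0$, the arc with velocity $\partial_kF$ violates (4).

So (a) holds. Writing $g_{ji}$ for the $f_i$-component of $g_j$, we have nonzero constants $u_i^0$ with
$$
\sum_iu_i^0\,e^{g_{1i}(s_1)}e^{g_{2i}(s_2)}=0 .
$$
Let $V_j\subseteq\mathbb R^m$ be the span of the vectors $(e^{g_{ji}(s_j)})_i$. The spaces $V_1,V_2$ are orthogonal for a nondegenerate bilinear form, so $\dim V_1+\dim V_2\le m$.

Since $f_m=0$, these vectors have a constant nonzero last coordinate. They lie in an affine hyperplane of $V_j$, so $e_j\le\dim V_j-1$. Thus $e_1+e_2\le m-2$, and
$$
\kappa\le3d+m-2 .
$$
The two bounds on $d$ give (i) and (ii). ∎

## Appendix B. Proof of Theorem 3.1

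Fix $(a,c)$, and suppose $\sum_yp_y=\sum_yp_y'$, where $p'$ satisfies Assumptions 4 and 5.

Take any open box in $\mathcal X$. Shrink it so that the count in Assumption 6(i) holds throughout, and so that every subsum of the $2R$ terms $p_y,-p'_y$ vanishes either identically or nowhere. Partition these terms into minimal vanishing subsums.

Suppose one subsum has $s$ terms from $p$ and $s'$ from $p'$. Positivity gives $s,s'\ge1$. If $s\ge2$, Theorem 3.3(i) gives
$$
8s-7\le4(s+s'-2),
$$
so $s'>s$. Thus $s'\ge s$ in every subsum, with equality only if $s=s'=1$. Both totals equal $R$, so equality always holds. On this box, $p_y=p'_{\rho(y)}$ for some permutation $\rho$.

For each $\rho$, let $E_\rho$ be the closure in $\mathcal X$ of the union of the open boxes on which this identity holds. The finitely many sets $E_\rho$ cover $\mathcal X$. On $E_\rho$, the matched functions have equal values and gradients. At a point of $E_\rho\cap E_{\rho'}$ with $\rho\ne\rho'$, two of the $\nabla f_y$ therefore coincide.

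The set in Assumption 6(ii) is connected and dense, and the $E_\rho$ partition it into relatively closed subsets. Hence one $E_\rho$ equals $\mathcal X$. Assumption 7 forces $\rho$ to be the identity, even if $p'$ satisfies it only with weak inequalities. Since $p(A,C)$ is observed, the full-data law is identified. ∎

## Appendix C. Proof of Theorem 3.2

Let $x_1<x_2<x_3<x_4$ range over four disjoint compact intervals. Ptolemy's identity gives
$$
g=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)},\qquad
1-g=\frac{(x_4-x_1)(x_3-x_2)}{(x_3-x_1)(x_4-x_2)} .
$$
Thus $0<g<1$, and both $\log g$ and $\log(1-g)$ are pairwise. The four partial derivatives of $\log\{g/(1-g)\}$ have strict signs $-,+,-,+$.

Take $2R-2$ copies $g_2,\dots,g_{R-1},h_1,\dots,h_R$ of this function on disjoint quadruples of proxies, and rescale each proxy to $[0,1]$. Index the categories $1,\dots,R$ in increasing order. Put
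$$
D_1=1,\qquad D_i=g_i\prod_{j=2}^{i-1}(1-g_j)\quad(1<i<R),\qquad D_R=\prod_{j=2}^{R-1}(1-g_j),
$$
so that $D_1=D_2+\dots+D_R$. Up to a common normalizing constant, define
$$
p_1=\frac{1}{h_1},\quad p_1'=\frac{1-h_1}{h_1},\qquad
p_i=D_i\frac{1-h_i}{h_i},\quad p_i'=\frac{D_i}{h_i}\quad(i\ge2).
$$
These are smooth positive pairwise fields, and $\sum_ip_i=\sum_ip_i'$. Passing from $p$ to $p'$ moves mass from the lowest category to the others, so it raises the mean of $Y$ by some $\Delta>0$.

Let one full-data law use $p'$ under treatment and $p$ under control, and let the other do the reverse. Their observed-data laws coincide, and their effects are $\Delta$ and $-\Delta$.

Under either $p$ or $p'$, the quadruple of $h_i$ discriminates within $S$ exactly when $i\in S$. The quadruple of $g_j$ does so exactly when $\min S\le j\le\max S$. If $S=\mathcal Y$, this includes all $2R-2$ quadruples. Otherwise $S$ omits category $1$, omits category $R$, or has a gap. At least $|S|-1$ of the $g_j$ then discriminate, giving at least $8|S|-4$ proxies. This proves (iii) and Assumption 6(ii).

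For Assumption 7, the $2R$ functions $p_i,p_i'$ span the same space as
$$
D_1/h_1,\dots,D_R/h_R,\;D_2,\dots,D_R .
$$
These are linearly independent, as is seen by varying each $h_i$ and then $g_{R-1},\dots,g_2$. So $\sum p_i=\sum p_i'$ is the only linear relation. The assignments
$$
M[p(X\mid y)]=y,\qquad M[p'(X\mid y)]=y-\Delta
$$
respect that relation. They are therefore realized by a linear functional $M[\nu]=\int\varphi\,\nu\,dx$ with $\varphi$ smooth.

Finally, let $R=2$. The ratios $p_2/p_1=h_1(1-h_2)/h_2$ and $p_2'/p_1'=h_1/\{(1-h_1)h_2\}$ are strictly monotone in every proxy. Choosing the second and third intervals short and close together makes $h_1,h_2$ uniformly close to one. Then $p$ puts almost all its mass on the lower category and $p'$ on the upper. For $\mathcal Y=\{0,1\}$, this makes $\Delta$ arbitrarily close to one. ∎

## Appendix D. Proof of Proposition 1

Fix $c$. A *slice* is obtained from $[0,1]^K$ by fixing some coordinates, and a *grid* is a finite product set. For a product set $G$, let $\mathcal N_t(G)$ be the space of tuples $u$ of order at most $t$ on $G$ with $\sum_yu_yp_y=0$. No regularity is imposed on these tuples.

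**Step 1: smooth additive relations.** No slice with at most two fixed coordinates carries a nonzero $C^4$ additive relation. Otherwise, on a small box, discard the zero terms and take a minimal vanishing subsum, with $m\ge2$ terms. At least $8m-9$ free coordinates discriminate within it. This exceeds the bound $7m-8$ of Theorem 3.3(ii).

**Step 2: reduction to a grid.** We prove the following for $t=0,1,2$.

> $(P_t)$ There is a grid $G$ such that, on every slice with $2-t$ fixed coordinates, $\mathcal N_t(G')=0$ for every product set $G'$ containing $G$ in the free coordinates.

For $t=0$, Step 1 shows that the $p_y$ are linearly independent on each slice. Finitely many points witness this, and they do so on nearby slices too. Compactness gives $(P_0)$.

Now let $G^0$ witness the properties of lower order, and fix a slice $\mathcal Z$ with $2-t$ fixed coordinates. For $G'\supseteq G^0$, we claim that
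$$
\text{the restriction }\mathcal N_t(G')\to\mathcal N_t(G^0)\text{ is injective.} \tag{5}
$$
Suppose $u$ vanishes on a product set $G''\supseteq G^0$. For $x_k^0\in G''_k$ and a new value $x_k$, the tuple
$$
u(x_k,\cdot)=u(x_k,\cdot)-u(x_k^0,\cdot)
$$
is a relation of order at most $t-1$ on the other coordinates of $G''$. It vanishes by $(P_{t-1})$. Enlarging one coordinate at a time proves (5).

Next, every $u\in\mathcal N_t(\mathcal Z)$ is $C^4$. Fix $x^0\in G^0$. With the other coordinates in $G^0$, the difference $u(x_k,\cdot)-u(x_k^0,\cdot)$ solves a finite linear system whose coefficients and right side are $C^4$ in $x_k$. The system is injective by $(P_{t-1})$, so its solution is $C^4$. If $t=2$, the mixed difference in $x_k,x_l$ is constant in the other coordinates. It solves a system that is $C^4$ in $(x_k,x_l)$ and injective by $(P_0)$. Since $u$ is the sum of $u(x^0)$ and these differences, it is $C^4$. Step 1 for $t=1$, and Assumption 9 for $t=2$, now give $\mathcal N_t(\mathcal Z)=0$.

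As the grid $G'$ grows, the images in (5) form a decreasing family of subspaces of a finite-dimensional space. They therefore stabilize. An element of the stable image extends uniquely to every grid. The extensions agree and define an element of $\mathcal N_t(\mathcal Z)$, so the stable image is zero.

Hence $\mathcal N_t(G)=0$ for some grid $G\supseteq G^0$. This finite rank condition persists on nearby slices, and by (5) it passes to larger product sets. Compactness gives $(P_t)$.

**Step 3: the lower bound.** Given $x$, choose by $(P_2)$ a grid $G\ni x$ with $\mathcal N_2(G)=0$. Let each coordinate value of $G$ vary independently over a small relative interval in $[0,1]$. For every resulting grid $\tilde G$, the finite linear system is uniformly injective. If $\tilde x$ is the point corresponding to $x$, then
$$
|u(\tilde x)|^2\le C\sum_{x'\in\tilde G}|L_fu(x')|^2
$$
for all continuous pairwise $u$. Integrating over the coordinate values bounds the squared $L^2$ norm of $u$ near $x$ by a constant times $\|L_fu\|_2^2$. A finite cover of the cube, and density in $\mathcal H$, give the lower bound at $c$.

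The operator $L_f$ is continuous in $f$ for the supremum norm. Compactness makes the bound uniform in $c$. It also holds, with $\delta/2$, for all $\bar f$ uniformly close to $f$. ∎

## Appendix E. Proof of Proposition 2

We first record a version of the majority argument behind the weights of Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026a).

**Lemma E.1.** *On a grid with $K\ge5$ coordinates, let $p_y=p_*\prod_kt_{yk}(x_k)$, with all factors positive. If $(t_{yk})_y$ is linearly independent for each $k$, then $\mathcal N_2=0$.*

*Proof.* In each coordinate, extend $(t_{yk})_y$ to a basis. For pairwise $u_y$, the function $u_yp_y/p_*$ lies in the span of the basis tensors having at least $K-2$ factors indexed by $y$. Since $2(K-2)>K$, these sets of tensors are disjoint for distinct $y$. ∎

**Proof of (i).** Suppose there is a nonzero $C^4$ relation. Let $\ell$ be the log ratio of the two functions $p_y$. After fixing surplus coordinates and shrinking, there are pairwise functions $v,w$ of nine coordinates with
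$$
w=ve^{\ell},\qquad v\ne0,\qquad\partial_k\ell\ne0\ \text{ for all }k.
$$
Apply Appendix A.1 to $F=(\ell,v,w)$, with the additive part in (H) absent. On any polynomial arc in $\Sigma$, $\ell$ is constant. In particular, every segment in $\Sigma$ has direction $(0,1,e^\ell)$.

First, no five coordinates have rank one. Otherwise, fix the other four. The image is then a curve parametrized by $\ell$, with no nonconstant polynomial arc. Lemma A.1 gives (H), and alternative (b) of Lemma A.4 is impossible. Alternative (a) gives $5\le3+e_1+e_2$, so $e_1=e_2=1$. The images of $dg_1(s_1)$ and $dg_2(s_2)$ then coincide for all $s_1,s_2$. They are constant, so the curve contains a segment, a contradiction.

Thus $d=2$, and $\Sigma$ is open in the surface $w=ve^\ell$. Its tangent plane determines $(ve^\ell,e^\ell)$, and hence $F$, smoothly. So (H) holds. Take any base $I$.

In alternative (a), $e_1+e_2\ge3$, so we may assume $e_1=2$ and $e_2\ge1$. The tangent plane at $g_1(s_1)+g_2(s_2)$ is then the image of $dg_1(s_1)$. It does not depend on $s_2$, so neither does $F$. This contradicts $e_2\ge1$.

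So (b) holds. If $W_D=0$, we obtain a polynomial arc with nonconstant $\ell$, which is impossible. Hence $W_D$ is spanned by $(0,1,e^{\ell(\beta,z)})$. It follows that $\tilde r(D)=r(D)+1\ge2$ and $|D|\ge5$. Therefore $r(D)=2$, $\tilde r(D)=3$ and $|D|=7$, so $D=E$.

The additive map $\lambda$ is a linear function of $\Phi$. By Lemma A.3(i), the span $V$ of its partial derivatives is constant. It contains $W_D$ at every $z$. Since $\ell(\beta,z)$ varies, $V\supseteq\{0\}\times\mathbb R^2$.

If $V=\mathbb R^3$, then $\lambda$ and $\Phi$ both have rank three, so $F(\beta,\cdot)$ is locally a $C^4$ function of $\lambda$. Lemma A.3(ii) again gives an impossible arc. Thus $V=\{0\}\times\mathbb R^2$, which says that $\ell(\beta,z)-\ell(\alpha,z)$ does not depend on $z$. On a smaller box,
$$
\partial_j\partial_k\ell=0\qquad(j\in I,\ k\notin I).
$$

Repeat this argument for each base, shrinking each time. At most four columns of the Jacobian are parallel, so for any $j\ne k$ some base contains $j$ but not $k$. Hence $\ell$ is additive on a box, with strictly monotone summands. Lemma E.1, on a grid with two values per coordinate, now contradicts $v\ne0$.

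**Proof of (ii).** Openness follows from Appendix D. For density, put
$$
f_y^\theta=(1-\theta)f_y+\theta y\sum_kx_k,
$$
up to a common normalizing constant. Assumptions 4–8 hold for $\theta$ in some interval $[0,\theta_0]$.

Treat $\theta\in[0,\theta_0]$ as one more compact parameter in the proofs of $(P_0)$ and $(P_1)$, which do not use Assumption 9. This gives a single grid $G^0$ for which (5) holds with $t=2$ for all such $\theta$. Enlarge it to have at least $R$ values per coordinate.

The functions $e^{yx_k}$ are linearly independent on any $R$ points. By Lemma E.1, $\mathcal N_2(G^0)=0$ at $\theta=1$. Some maximal minor of the corresponding finite system is therefore a nonzero analytic function of $\theta$. So $\mathcal N_2(G^0)=0$ for all sufficiently small $\theta>0$, and (5) shows that these $f^\theta$ are nonsingular. ∎

## Appendix F. Proofs of Theorems 4.1–4.3

**Proof of Theorem 4.1.** We use the score operator approach of van der Vaart (1991). The first-order condition for Equation 3 is
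$$
\sum_y\int(\Omega_f-y)\,u_y\,p_y\,dx=0\qquad\text{for all }u\in\mathcal H. \tag{6}
$$
Taking a single nonzero $u_y$, depending on $(x_j,x_k)$, gives Equation 2.

By Appendix D, the quadratic form in Equation 3 is uniformly coercive near $f$. Its coefficients are locally Lipschitz in $f$. Hence, for $\bar f$ uniformly close to $f$,
$$
\sup_c\|\Omega_f\|_{L^2(dx)}<\infty,\qquad
\sup_c\|\Omega_{\bar f}-\Omega_f\|_{L^2(dx)}\lesssim\|\bar f-f\|_\infty. \tag{7}
$$

Let $\phi_{\rm full}$ be Equation 1 with $Y$ in place of $\Omega$, the usual full-data influence function. Every full-data score is pairwise in $X$ given $(Y,A,C)$. By (6), the difference
$$
\phi_{\rm obs}-\phi_{\rm full}=\mathbb I(A=a)(\Omega_f-Y)/\pi(C)
$$
is orthogonal to all such scores and to constants. Observed-data scores are conditional expectations of full-data scores given $O$. Therefore $\phi_{\rm obs}$ is an influence function.

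It remains to place $\phi_{\rm obs}$ in the tangent space. In arm $a$, tilt $p_y$ by $e^{\epsilon u_y(x,c)}$ and renormalize, where $u_y$ is a polynomial that is pairwise in $x$. For small $\epsilon$ the law remains in the model. Its observed-data score is
$$
\mathbb I(A=a)\Big\{L_fu/p-\int L_fu\,dx\Big\}.
$$
These polynomials are dense in the square-integrable pairwise tuples. Letting them approach $(u^*-\mu)/\pi$ gives the first term of Equation 1. The remaining term $\mu(C)-\psi_a$ is a score for the law of $C$. Hence $\phi_{\rm obs}$ is efficient. ∎

**Proof of Theorem 4.2.** Direct calculation gives
$$
\mathbb E[\bar\phi_{\rm obs}]=\mathbb E\Big[\Big(\frac\pi{\bar\pi}-1\Big)(\mu-\bar\mu)\Big]+\mathbb E\Big[\frac\pi{\bar\pi}\,b(C)\Big],\qquad
b(c)=\sum_y\int(\Omega_{\bar f}-y)\,\bar p_y\,e^{f_y-\bar f_y}dx. \tag{8}
$$
If $f_y-\bar f_y$ depends on at most two proxies, its exponential is pairwise. Equation 6 at $\bar f$ then gives $b=0$. The first term vanishes if either $\bar\pi$ or $\bar\mu$ is correct. ∎

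**Proof of Theorem 4.3.** Condition on a training sample, and put $\Delta_y=f_y-\hat f_y$. Since $1+\Delta_y$ is pairwise, Equation 6 at $\hat f$ gives
$$
b(c)=\sum_y\int(\Omega_{\hat f}-y)\,\hat p_y\,\big(e^{\Delta_y}-1-\Delta_y\big)dx .
$$
By (i), (7) and the Cauchy–Schwarz inequality, $\mathbb E|b(C)|\lesssim\|\hat f-f\|_4^2$ with probability tending to one. Conditions (ii) and (iii) therefore make the bias in (8) $o_p(n^{-1/2})$.

Condition (i) and (7) also give $\|\hat\phi_{\rm obs}-\phi_{\rm obs}\|_{L^2(P)}=o_p(1)$, with both evaluated at $\psi_a$. By Chebyshev's inequality, the empirical process term on each evaluation fold is $o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

## Appendix G. Proof of Proposition 3

Put $\beta=2s/(2s+q+2)$, so that $\beta\ge2/3$. The class $\mathcal F$ is compact in the supremum norm. Its observed densities are bounded above and away from zero, and their bracketing entropy is $O(\epsilon^{-(q+2)/s})$. The Hellinger rate for maximum likelihood under this entropy bound (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 3.4.4) gives
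$$
\|\hat p-p\|_2=O_p(n^{-\beta/2}).
$$

All members of $\mathcal F$ are $C^4$. By Appendix B and continuity in $c$, the continuous map $f'\mapsto\|p'-p\|_2$ vanishes on $\mathcal F$ only at $f$. Compactness therefore gives $\|\hat f-f\|_\infty=o_p(1)$.

Write $\Delta=\hat f-f$. Since $\hat p-p=L_f\Delta+O(|\Delta|^2)$, Proposition 1 yields
$$
\delta\|\Delta\|_2\le\|\hat p-p\|_2+C\|\Delta\|_\infty\|\Delta\|_2 .
$$
Hence $\|\Delta\|_2=O_p(n^{-\beta/2})$, and $\|\hat\mu-\mu\|_2=O_p(n^{-1/3})$. This proves conditions (i) and (ii).

Decompose each $\Delta_y$ into its orthogonal ANOVA components in $x$. Each component depends on at most $q+2$ variables, has bounded Hölder norm, and has $L^2$ norm at most $\|\Delta\|_2$. The interpolation inequality for Hölder functions gives $\|\Delta\|_\infty\lesssim\|\Delta\|_2^{\beta}$. Therefore
$$
\|\Delta\|_4^2\le\|\Delta\|_\infty\|\Delta\|_2=O_p\big(n^{-\beta(1+\beta)/2}\big)=O_p(n^{-5/9}),
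$$
which proves condition (iii). ∎
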